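\documentclass{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\wt}{\mathsf{wt}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{Sample-optimal Learning of Gaussian Tree Models\\ via Reflection of the Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chow-Liu algorithm finds an $\eps$-approximate tree for an $n$-variate Gaussian tree model, with probability $1-\delta$, from $\Oh(\frac n\eps\log\frac n\delta)$ samples [Gayen et al.: arXiv 2024, Wang et al.: AISTATS 2024]. Both existing proofs reduce the problem to testing conditional mutual information, and analyze the tester through estimated regression coefficients.

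We give a short direct proof. Reflecting the true covariance $\Sigma$ through the empirical covariance $\wh\Sigma$ produces a third Gaussian, $N(0,2\wh\Sigma-\Sigma)$. The key inequality is just the nonnegativity of KL divergence from this Gaussian, applied to at most four variables at a time. The only probabilistic input is the tail bound for a $\chi^2$ variable. The same inequality recovers the mutual information testers in a few lines. We also show that the factor $\log n$ in the sample complexity is necessary.
\end{abstract}

\section{Introduction}

Tree models are among the few classes of high-dimensional distributions whose structure can be learned efficiently. Given a distribution $P$ over $\R^n$ and a tree $T$ on $[n]$, let $P_T$ denote the $T$-structured distribution $Q$ that minimizes $\kl(P\|Q)$. Call $T$ an \emph{$\eps$-approximate tree} for $P$ if
\[
\kl(P\|P_T)\le \min_{T'}\kl(P\|P_{T'})+\eps .
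\]
In the \emph{realizable} case $P$ is itself tree-structured, and the minimum is zero. Chow and Liu~\cite{CL68} showed that the best tree is a maximum spanning tree for the pairwise mutual informations. Their algorithm uses empirical mutual informations in place of the true ones.

Estimating every weight to within $\eps/n$ takes order $n^2/\eps^2$ samples. The main theorem of Gayen, Kale and Sen~\cite{GKS24}, obtained independently by Wang, Gao, Tai, Aragam and Bhattacharyya~\cite{WGTAB24}, is that about $n/\eps$ samples suffice for a Gaussian tree model. At this sample size the individual weights are far less accurate than $\eps/n$, so a proof has to explain why their errors cancel. This paper gives a short explanation.

\subsection{Our results}

Our main contribution is a new proof of the following theorem, which is Theorem~1.8 of~\cite{GKS24}.

\begin{restatable}{theo}{realizable}\label{theo:main}
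Let $P$ be an $n$-variate tree-structured Gaussian with arbitrary mean, and let $\eps\in(0,n]$ and $\delta\in(0,1)$. For some $m=\Oh(\frac n\eps\log\frac n\delta)$, the Chow-Liu algorithm (Algorithm~\ref{alg:cl}) returns an $\eps$-approximate tree for $P$ with probability at least $1-\delta$. It uses $2m$ samples and $\Oh(mn^2)$ time.
\end{restatable}

The constants are absolute: nothing is assumed about degrees, edge strengths or the condition number. The range of $\eps$ includes the usual $\eps\in(0,1)$; the proof in~\cite{GKS24} likewise needs $\eps=\Oh(n)$.

The proof of Theorem~\ref{theo:main} uses neither of the next two results. The first recovers the testers of~\cite[Lemmas~1.2 and~1.3]{GKS24} as a by-product.

\begin{restatable}{coro}{tester}\label{coro:tester}
Let $(X,Y,Z)$ be jointly Gaussian and let $\eps,\delta\in(0,1)$. With $\Oh(\frac1\eps\log\frac2\delta)$ samples, the empirical conditional mutual information has the following properties with probability at least $1-\delta$: (i) if $I(X;Y\mid Z)=0$, then $\wh I(X;Y\mid Z)\le\eps/20$; (ii) if $I(X;Y\mid Z)\ge\eps$, then $\wh I(X;Y\mid Z)\ge\eps/8$. The same holds without the conditioning on $Z$.
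\end{restatable}

The second improves the $\Omega(n/\eps)$ lower bound of~\cite{GKS24,WGTAB24}. It shows that Theorem~\ref{theo:main} is optimal up to a constant factor when $n^{-\Oh(1)}\le\delta\le1/2$.

\begin{restatable}{theo}{lowerbound}\label{theo:lb}
Let $n$ exceed a suitable absolute constant, and let $\eps>0$. An algorithm that returns an $\eps$-approximate tree with probability at least $1/2$ for every $n$-variate zero-mean tree-structured Gaussian needs $\Omega(\frac{n\log n}{\eps})$ samples.
\end{restatable}

We do not revisit the results of~\cite{GKS24} on the non-realizable case.

\subsection{Additional related works}

Near-linear sample bounds for Chow-Liu were first proved for discrete distributions, by Daskalakis and Pan~\cite{DP21} and by Bhattacharyya, Gayen, Price and Vinodchandran~\cite{BGPV21}. We borrow an idea from each. As in~\cite{DP21}, we isolate a condition on sets of four variables under which the algorithm succeeds deterministically. As in~\cite{BGPV21}, we compare a non-edge with an edge on the true path between its endpoints, and show that the data preserve a constant fraction of the gap between their weights. Comparisons of this kind also govern the error exponents studied by Tan, Anandkumar and Willsky~\cite{TAW10}.

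Our key inequality, Lemma~\ref{lem:reflect}, has familiar relatives. The identity behind it is a Gaussian form of the parallelogram identity for KL divergence~\cite{Csi75}. Comparing a true excess loss with a multiple of the empirical one is a standard route to fast rates in learning theory; see, for example,~\cite{LRS15}. Other substitutes for a triangle inequality for KL divergence between Gaussians appear in~\cite{Zha23,Xia26}. We do not use those results, and we are not aware of an earlier analysis of Chow-Liu by reflection.

Theorem~\ref{theo:lb} is a counterpart of Koehler's $\Omega(n\log n/\eps^2)$ bound for learning Ising trees in total variation~\cite{Koe20}. The idea of hiding a random matching comes from that line of work~\cite{DDK19,Koe20}.

\paragraph{Deviation from~\cite{GKS24}.}
The algorithm is unchanged, including the removal of the mean by subtracting samples. The analysis differs in three ways.
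\begin{enumerate}
\item The proof in~\cite{GKS24} first analyzes an unconditional tester. It then analyzes a conditional tester by following errors through two rounds of regression. We replace both analyses by Lemma~\ref{lem:reflect} and a routine bound on a $4\times4$ sample covariance.
\item That proof establishes a chain rule for its estimators, in order to split the gap between two edge weights into four conditional mutual informations. We treat the gap as a single KL divergence, so no splitting is needed.
\item That proof uses a lemma of~\cite{BGPV21} to pair the edges of the true tree with those of the output. We use only the optimality criterion behind Kruskal's algorithm.
\end{enumerate}

\paragraph{Comparison with~\cite{WGTAB24}.}
Wang et al.\ also go through a conditional mutual information tester (their Theorem~B.5). They obtain it by a case analysis, from concentration bounds for regression coefficients and conditional variances (their Lemma~B.4). Our proof needs no estimates of these quantities and has no case analysis.

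\subsection*{Organization of the paper}
Section~\ref{sec:prelim} collects textbook facts, and Section~\ref{sec:overview} explains the idea. The complete proof of Theorem~\ref{theo:main} is in Sections~\ref{sec:lemmas} and~\ref{sec:main}. Sections~\ref{sec:tester} and~\ref{sec:lb} prove the two supplementary results.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and we identify a distribution with its density. As in~\cite{GKS24}, Gaussians are nondegenerate. Trees are sets of edges, and edges are two-element sets.

KL divergence is nonnegative, and it is invariant under invertible linear changes of variables. If $M\succ0$ has eigenvalues $1+x_1,\dots,1+x_d$, then
\begin{equation}\label{eq:kl}
\kl\big(N(0,M)\,\|\,N(0,\mathrm{Id})\big)=\frac12\sum_{i=1}^d\big(x_i-\log(1+x_i)\big).
\end{equation}
Two jointly Gaussian variables with correlation $\rho$ have mutual information $-\frac12\log(1-\rho^2)$.

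\begin{fact}[{\cite[Example~2.11]{Wai19}}]\label{fact:chi}
For $t\in(0,1)$, we have $\Pr\big[\,|\chi^2_m/m-1|\ge t\,\big]\le2e^{-mt^2/8}$.
\end{fact}

\begin{defi}[Tree-structured distribution]
Root a tree $T$ at a vertex $r$, and let $pa(i)$ be the parent of $i$. A distribution $P$ is \emph{$T$-structured} if
\begin{equation}\label{eq:factor}
P(x)=P(x_r)\prod_{i\ne r}P(x_i\mid x_{pa(i)}).
\end{equation}
\end{defi}

By Bayes' rule, the right side does not depend on the root. In a $T$-structured distribution, the variables along a path of $T$ form a Markov chain: root $T$ at one end of the path and integrate out the other vertices. Hence every subsequence of these variables is also a Markov chain.

For $X\sim P$ and $e=\{i,j\}$, write $I(e)=I(X_i;X_j)$ and $\wt_P(T)=\sum_{e\in T}I(e)$.

\begin{fact}[\cite{CL68}]\label{fact:cl}
Let $P$ be any zero-mean Gaussian and $T$ any tree on its coordinates. Among $T$-structured distributions $Q$, the divergence $\kl(P\|Q)$ is minimized by a zero-mean Gaussian $P_T$, and
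\[
\kl(P\|P_T)=J_P-\wt_P(T),\qquad\text{where } J_P=\sum_iH(X_i)-H(X).
\]
\end{fact}

\begin{proof}
We have $\kl(P\|Q)=-H(X)+\sum_i\E[-\log Q(X_i\mid X_{pa(i)})]$, with no conditioning at the root. The $i$-th term is at least $H(X_i\mid X_{pa(i)})=H(X_i)-I(X_i;X_{pa(i)})$. Equality holds when $Q$ is the right side of~\eqref{eq:factor}. This $Q$ is a zero-mean Gaussian, since under it each variable is a multiple of its parent plus independent zero-mean Gaussian noise of positive variance.
\end{proof}

\begin{fact}[Cycle rule]\label{fact:cycle}
Let $T^*$ be a spanning tree of a graph with real edge weights $u$. Suppose that $u(f)\le u(e)$ whenever $f\notin T^*$ and $e$ lies on the path of $T^*$ between the endpoints of $f$. Then $T^*$ is a maximum spanning tree.
\end{fact}

\begin{proof}
Run Kruskal's algorithm, breaking ties in favor of $T^*$. Each $f\notin T^*$ is examined after all the edges of its path, so the output is $T^*$.
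\end{proof}

\begin{algorithm}[ht]
\caption{Chow-Liu algorithm for Gaussians}\label{alg:cl}
Draw $X^{(1)},\dots,X^{(2m)}$ from $P=N(\mu,\Sigma)$, and set $W^{(k)}\gets(X^{(2k-1)}-X^{(2k)})/\sqrt2$ for $k\in[m]$\;
$\wh\Sigma\gets\frac1m\sum_{k=1}^mW^{(k)}(W^{(k)})^\top$\;
$\wh I(e)\gets-\frac12\log\big(1-\wh\Sigma_{ij}^2/(\wh\Sigma_{ii}\wh\Sigma_{jj})\big)$ for every pair $e=\{i,j\}$\;
\Return a spanning tree $\wh T$ maximizing $\wh\wt(T)=\sum_{e\in T}\wh I(e)$\;
\end{algorithm}

The vectors $W^{(k)}$ in Algorithm~\ref{alg:cl} are independent samples from $N(0,\Sigma)$. Translating $P$ changes none of its mutual informations, and none of the divergences $\kl(P\|P_T)$. We therefore assume from now on that $P=N(0,\Sigma)$, and that $\wh\Sigma$ is the empirical covariance of $m$ samples from $P$.

\section{Overview of our results}\label{sec:overview}

\paragraph{Reflection.}
Let $\wh P=N(0,\wh\Sigma)$. A competing zero-mean Gaussian $Q$ loses $\E_P\log(P/Q)=\kl(P\|Q)$ in expected log-likelihood. On the data it loses $\E_{\wh P}\log(P/Q)$. We want the data to show at least half of the true loss, for all $Q$ at once. The loss is an affine function of the covariance under which it is computed. So twice the empirical loss minus the true loss is exactly the loss under $R=N(0,2\wh\Sigma-\Sigma)$. Under $R$, no model beats $P$ by more than $\kl(R\|P)$. This quantity is quadratic in the sampling error, so in bounded dimension it has order $1/m$ rather than $1/\sqrt m$.

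\paragraph{Realizable structure learning.}
Exchanging an edge $e$ of the true tree for a non-edge $f$ involves at most four variables. On these variables, reflection shows that $2\wh I-I$ is essentially no larger at $f$ than at $e$. By the cycle rule, the true tree nearly maximizes $2\wh\wt-\wt_P$. Hence a tree with at least its empirical weight has nearly its true weight.

\section{Proofs of the reflection lemmas}\label{sec:lemmas}

In this section $P=N(0,\Sigma)$ is any zero-mean Gaussian over $\R^d$.

\begin{defi}
A symmetric matrix $\wh\Sigma$ is \emph{$\eta$-accurate} for $\Sigma$ if $2\wh\Sigma-\Sigma\succ0$ and the Gaussian $R=N(0,2\wh\Sigma-\Sigma)$ satisfies $\kl(R\|P)\le\eta$.
\end{defi}

Such a matrix is the average of two positive definite matrices, so $\wh P=N(0,\wh\Sigma)$ is well defined.

\begin{lem}[Reflection inequality]\label{lem:reflect}
If $\wh\Sigma$ is $\eta$-accurate for $\Sigma$, then every zero-mean Gaussian $Q$ satisfies
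\[
\kl(P\|Q)\le2\big(\kl(\wh P\|Q)-\kl(\wh P\|P)\big)+\eta.
\]
\end{lem}

\begin{proof}
The function $g=\log(P/Q)$ is a quadratic form plus a constant, and the covariance of $\wh P$ is the average of those of $P$ and $R$. Therefore
\[
2\,\E_{\wh P}\,g=\E_P\,g+\E_R\,g.
\]
Here $\E_{\wh P}\,g=\kl(\wh P\|Q)-\kl(\wh P\|P)$, $\E_P\,g=\kl(P\|Q)$, and $\E_R\,g=\kl(R\|Q)-\kl(R\|P)\ge-\eta$.
\end{proof}

The lemma is deterministic, so we may apply it to a $Q$ that depends on the samples.

\begin{lem}\label{lem:accurate}
Let $d\le4$, $\eta\in(0,1]$ and $\delta\in(0,1)$. The empirical covariance $\wh\Sigma$ of $m\ge\frac{2048}{\eta}\log\frac{32}\delta$ samples from $P$ is $\eta$-accurate for $\Sigma$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Multiplying the samples by $\Sigma^{-1/2}$ does not affect accuracy, so assume $\Sigma=\mathrm{Id}$. Put $\Delta=\wh\Sigma-\mathrm{Id}$ and $t=\sqrt\eta/16$. For a fixed unit vector $v$, the variable $v^\top\Delta v$ is distributed as $\chi^2_m/m-1$. Apply Fact~\ref{fact:chi} to the $d^2\le16$ vectors $b_i$ and $(b_i\pm b_j)/\sqrt2$, $i<j$, where $b_1,\dots,b_d$ is the standard basis. Except with probability $32e^{-mt^2/8}\le\delta$, all the numbers
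\[
\Delta_{ii}\qquad\text{and}\qquad\tfrac12(\Delta_{ii}+\Delta_{jj})\pm\Delta_{ij}
\]
lie in $[-t,t]$, and hence so does every entry of $\Delta$.

The eigenvalues $x_i$ of $2\Delta$ then satisfy $\sum_ix_i^2=4\sum_{i,j}\Delta_{ij}^2\le64t^2=\eta/4$. In particular $|x_i|\le1/2$, so $2\wh\Sigma-\Sigma=\mathrm{Id}+2\Delta\succ0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, equation~\eqref{eq:kl} gives $\kl(R\|P)\le\frac12\sum_ix_i^2\le\eta$.
\end{proof}

\section{Proofs of structure learning and testing results}

\subsection{Learning tree-structured distributions: realizable case}\label{sec:main}

Let $P=N(0,\Sigma)$ be $T^*$-structured. For $S\subseteq[n]$, let $\Sigma_S$ and $\wh\Sigma_S$ be the principal submatrices indexed by $S$.

\begin{lem}\label{lem:swap}
Let $f\notin T^*$, let $e$ be an edge on the path of $T^*$ between the endpoints of $f$, and let $S=e\cup f$. If $\wh\Sigma_S$ is $\eta$-accurate for $\Sigma_S$, then
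\[
I(e)-I(f)\le2\big(\wh I(e)-\wh I(f)\big)+\eta.
\]
\end{lem}

\begin{proof}
Join the three or four vertices of $S$ into a path $L$, in the order in which they occur along the path of $T^*$. Then $L$ contains $e$ and has the same endpoints as $f$, so $L'=(L\setminus\{e\})\cup\{f\}$ is also a tree on $S$.

Put $A=N(0,\Sigma_S)$ and $\wh A=N(0,\wh\Sigma_S)$. Their pairwise mutual informations are given by $I$ and $\wh I$, respectively. By the Markov property noted after~\eqref{eq:factor}, $A$ is $L$-structured. Thus
\begin{align*}
I(e)-I(f)&=\kl(A\|A_{L'}) &&[\text{Fact~\ref{fact:cl} and }A_L=A]\\
&\le\kl(A\|\wh A_{L'}) &&[\wh A_{L'}\text{ is $L'$-structured}]\\
&\le2\big(\kl(\wh A\|\wh A_{L'})-\kl(\wh A\|A)\big)+\eta &&[\text{Lemma~\ref{lem:reflect}}]\\
&\le2\big(\kl(\wh A\|\wh A_{L'})-\kl(\wh A\|\wh A_L)\big)+\eta &&[A\text{ is $L$-structured}]\\
&=2\big(\wh I(e)-\wh I(f)\big)+\eta &&[\text{Fact~\ref{fact:cl}}].\qedhere
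\end{align*}
\end{proof}

\realizable*

\begin{proof}
Assume $n\ge3$, since otherwise there is only one tree. Take
\[
\eta=\frac\eps n,\qquad m=\left\lceil\frac{2048\,n}{\eps}\log\frac{32n^4}{\delta}\right\rceil.
\]
There are at most $n^4$ sets $S$ of size three or four. By Lemma~\ref{lem:accurate} and a union bound, with probability at least $1-\delta$ every such $\wh\Sigma_S$ is $\eta$-accurate for $\Sigma_S$. Suppose this happens.

Give each edge $e$ of the complete graph the weight
\[
u(e)=2\wh I(e)-I(e)+\eta\cdot\mathbf 1[e\in T^*].
\]
Lemma~\ref{lem:swap} says exactly that $u(f)\le u(e)$ whenever $e$ lies on the path of $T^*$ between the endpoints of $f\notin T^*$. By Fact~\ref{fact:cycle}, $T^*$ is a maximum spanning tree for $u$. Comparing it with $\wh T$ gives
\[
2\wh\wt(\wh T)-\wt_P(\wh T)\le2\wh\wt(T^*)-\wt_P(T^*)+(n-1)\eta.
\]
Now $P_{T^*}=P$, and $\wh T$ maximizes $\wh\wt$. So Fact~\ref{fact:cl} yields
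\[
\kl(P\|P_{\wh T})=\wt_P(T^*)-\wt_P(\wh T)\le2\big(\wh\wt(T^*)-\wh\wt(\wh T)\big)+(n-1)\eta\le\eps.
\]
Computing $\wh\Sigma$ takes $\Oh(mn^2)$ time, and Prim's algorithm finds $\wh T$ in $\Oh(n^2)$ time.
\end{proof}

\subsection{Mutual information testers}\label{sec:tester}

Here $\wh I$ denotes (conditional) mutual information under $\wh P=N(0,\wh\Sigma)$. These are the estimators of~\cite{GKS24}. Indeed, the conditional covariance of $(X,Y)$ given $Z$ under $\wh P$ is the empirical covariance of the least-squares residuals of $X$ and $Y$ on $Z$.

\tester*

\begin{proof}
By Lemma~\ref{lem:accurate}, we may assume that $\wh\Sigma$ is $\eta$-accurate with $\eta=\eps/10$. Let $T$ be the path $X-Z-Y$, so that $I(X;Y\mid Z)=\kl(P\|P_T)$ and $\wh I(X;Y\mid Z)=\kl(\wh P\|\wh P_T)$.

\emph{Part (i).} Here $P$ is $T$-structured, so $\wh I(X;Y\mid Z)\le\kl(\wh P\|P)$. Lemma~\ref{lem:reflect} with $Q=\wh P$ bounds this by $\eta/2=\eps/20$.

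\emph{Part (ii).} Lemma~\ref{lem:reflect} with $Q=\wh P_T$ gives $\eps\le\kl(P\|P_T)\le\kl(P\|\wh P_T)\le2\wh I(X;Y\mid Z)+\eta$. Hence $\wh I(X;Y\mid Z)\ge9\eps/20$.

For the unconditional statement, use the same argument with product distributions on $(X,Y)$ in place of $T$-structured distributions.
\end{proof}

\subsection{Realizable structure learning lower bound}\label{sec:lb}

We use the following form of Fano's inequality. If an event has probability $q$ under $D_1$ and $p$ under $D_0$, then data processing gives
\begin{equation}\label{eq:fano}
\kl(D_1\|D_0)\ge q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ge q\log\frac1p-\log2.
\end{equation}

\lowerbound*

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $h=\lceil k/2\rceil$. Choose a uniformly random perfect matching $M$ between $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. Let $P$ be the zero-mean Gaussian with unit variances in which matched pairs have correlation $\sqrt{1-e^{-4\eps/k}}$ and all other pairs are uncorrelated. Each matched pair has mutual information $2\eps/k$, so $J_P=\kl(P\|N(0,\mathrm{Id}))=2\eps$. By Fact~\ref{fact:cl},
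\[
\kl(P\|P_T)=2\eps\big(1-|T\cap M|/k\big).
\]
Thus $P$ is $T$-structured for any tree $T\supseteq M$, and a tree $T$ is $\eps$-approximate exactly when $|T\cap M|\ge h$.

Suppose the algorithm takes $m$ samples. Let $D_1$ be the joint law of $M$, the samples from $P$, and the algorithm's random bits. Define $D_0$ in the same way, but with samples from $N(0,\mathrm{Id})$. Then $\kl(D_1\|D_0)=2\eps m$.

Under $D_1$, the output $T$ satisfies $|T\cap M|\ge h$ with probability $q\ge1/2$. Under $D_0$, the output is independent of $M$. A tree has at most $2^n$ sets of $h$ edges, and each lies in $M$ with probability at most $(k-h)!/k!\le1/h!$. So the same event has probability $p\le2^n/h!$ under $D_0$. Since $h\ge(n-1)/4$, inequality~\eqref{eq:fano} gives, for large $n$,
\[
2\eps m\ge\frac12\log\frac{h!}{2^n}-\log2=\Omega(n\log n).\qedhere
\]
\end{proof}

\section{Conclusion}

The sample complexity of Chow-Liu on Gaussian tree models follows from the nonnegativity of KL divergence, a $\chi^2$ tail bound and the cycle rule. Apart from Lemma~\ref{lem:accurate}, the argument is deterministic. It applies to any covariance estimate whose principal submatrices of order at most four are $(\eps/n)$-accurate. This may help with the question, raised in~\cite{GKS24}, of learning from adversarially corrupted samples.

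\end{document}
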